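\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\im}{\operatorname{im}}

\title{Exact factorization of symplectic embeddings\\ and the depth of symplectic decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symplectic decoder maps a latent phase space $\R^{2k}$ into $\R^{2n}$ by a linear inclusion followed by gradient shears. Feng, Tang, Xie, Zhang and Zhu showed that such decoders approximate symplectic embeddings uniformly, with no bound on the number of shears. We study when approximation can be replaced by equality, and at what depth. Every symplectic embedding of a ball is exactly a decoder if and only if $n\ge 2k$. For $n\ge 2k+2$ the depth is bounded in terms of $k$ alone. For $n\ge 6k$ six shears suffice. If $k\ge2$, five never suffice, although they do for linear embeddings. For embeddings near a linear one and $n\ge 2k$, the optimal number of nonlinear shears is exactly $\lceil n/(n-2k+1)\rceil+1$. Consequently, for $n\ge 2k+2$, symplectic autoencoders of fixed depth are universal with all derivatives, and their Lipschitz constants stay bounded as the error tends to zero.
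\end{abstract}

\section{Introduction}
Model reduction replaces a large dynamical system by a small one, together with a decoder that returns latent states to the original space. For a Hamiltonian system one wants the decoder to be a symplectic embedding, because the reduced equations are then Hamiltonian too. Linear decoders of this kind were studied by Peng and Mohseni~\cite{PM}. Nonlinear ones have been obtained through a penalty in the loss~\cite{BGH} and through symplectic network layers~\cite{BK,CGTZ}.

The basic layer is the gradient shear. Products of shears are dense among Hamiltonian diffeomorphisms~\cite{Tu,BT}, a fact that underlies SympNets~\cite{JZZTK}. Every symplectic matrix is a product of five linear shears, and five is optimal for $n\ge2$~\cite{JLX}. Feng, Tang, Xie, Zhang and Zhu~\cite{FTXZZ} carried the density and factorization theorems over to embeddings $\R^{2k}\to\R^{2n}$. By their Theorem~2.1, a linear symplectic embedding equals five shears applied to the canonical inclusion. By their Theorem~2.2, a nonlinear one is a uniform limit of decoders on compact subsets of a contractible open set.

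The nonlinear statement is much weaker than the linear one. It gives no equality, and the depth depends on both the embedding and the accuracy. It is also stated without derivatives, whereas the reduced vector field involves the Jacobian of the decoder. Constant depth is known for approximating probability distributions by coupling layers~\cite{KMR}, but those layers are not constrained to be gradients.

This paper shows that the gap can be closed, and determines in which dimensions. Exact factorization is always possible when $n\ge 2k$ and fails in general when $n<2k$. From $n=2k+2$ onward, a single depth serves all embeddings covered by~\cite{FTXZZ}. For $n\ge 6k$ and $k\ge2$, which includes all three experiments of that paper, the optimal depth is six. We do not know whether the depth is uniformly bounded for $n=2k$ and $n=2k+1$.

Section~\ref{sec:main} states the results, and Section~\ref{sec:ae} applies them to autoencoders. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conc} lists what remains open.

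\section{Factorization of symplectic embeddings}\label{sec:main}

\subsection{Shears, decoders and exact embeddings}
Throughout, $1\le k<n$ and $d=2k$, and maps are $C^\infty$ unless stated otherwise. We write $z=(x,y)\in\R^k\times\R^k$ for latent coordinates and $(q,p)\in\R^n\times\R^n$ for ambient ones. Put $\lambda=p\cdot dq$ and $\omega=d\lambda$, so that $\omega(\xi,\eta)=\xi_p\cdot\eta_q-\xi_q\cdot\eta_p$. For $1$-forms, $\alpha\equiv\beta$ means that $\alpha-\beta$ is exact. A \emph{domain} is a compact $d$-dimensional submanifold with boundary of $\R^d$, such as the closed unit ball $\B$.

\begin{definition}[Decoder]
The \emph{upper} and \emph{lower shears} with potential $V:\R^n\to\R$ are
\[
(q,p)\mapsto(q+\nabla V(p),p),\qquad (q,p)\mapsto(q,p+\nabla V(q)).
\]
A shear is \emph{nonlinear} unless $V$ is a polynomial of degree at most two. Let $S_c(x,y)=((x,0),(y,0))$. A \emph{decoder of depth $L$} is a map $\mathcal S_L\circ\dots\circ\mathcal S_1\circ S_c$, where $\mathcal S_i$ is an upper shear for odd $i$ and a lower shear for even $i$.
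\end{definition}

\begin{definition}[Exact embedding]
An embedding $\sigma=(Q,P)$ of a domain into $\R^{2n}$ is \emph{symplectic} if $P\cdot dQ-y\cdot dx$ is closed, and \emph{exact} if $P\cdot dQ\equiv y\cdot dx$.
\end{definition}

Shears preserve $\lambda$ up to exact forms, so decoders are exact. On a contractible set, every symplectic embedding is exact.

\subsection{Factorization theorems and lower bounds}
We begin with high codimension, where no assumption on the topology of the domain is needed.

\begin{theorem}[Six shears]\label{thm:six}
\leavevmode
\begin{enumerate}
\item[(a)] If $n\ge 6k$, every exact embedding of a domain is a decoder of depth six, with at most three nonlinear shears.
\item[(b)] For all $n>k\ge2$ there are symplectic embeddings of $\B$, arbitrarily $C^\infty$-close to $S_c$, that are not decoders of depth five.
\end{enumerate}
\end{theorem}

Thus the five-factor formula for linear embeddings extends to nonlinear ones at the cost of exactly one more factor. As $n$ decreases towards $2k$, more layers are needed, and near linear embeddings we can count the nonlinear ones exactly.

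\begin{theorem}[Optimal number of nonlinear shears]\label{thm:count}
Let $n\ge 2k$ and $\mu=\lceil n/(n-2k+1)\rceil$.
\begin{enumerate}
\item[(a)] Each linear symplectic embedding has a $C^1$-neighborhood in which every symplectic embedding of $\B$ is a decoder of depth $2\mu+11$, with at most $\mu+1$ nonlinear shears.
\item[(b)] There are symplectic embeddings $\sigma$ of $\B$, arbitrarily $C^\infty$-close to $S_c$, such that any decoder equal to $\sigma$ on a nonempty open set has at least $\mu+1$ nonlinear shears and depth at least $\mu+2$.
\end{enumerate}
\end{theorem}

The main result treats arbitrary embeddings. The assumptions on $\sigma$ and $\mathcal D$ in part (a) are those of \cite[Theorem~2.2]{FTXZZ}.

\begin{theorem}[Dimension threshold]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For each $k$ there is an integer $L(k)$ with the following property. Let $n\ge 2k+2$, let $\Omega\subset\R^{2k}$ be open and contractible, let $\sigma:\Omega\to\R^{2n}$ be a symplectic embedding, and let $\mathcal D\subset\Omega$ be compact. Then $\sigma$ coincides on $\mathcal D$ with a decoder of depth $L(k)$.
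\item[(b)] If $n\ge 2k$, every symplectic embedding of $\B$ is a decoder of some finite depth.
\item[(c)] If $n<2k$, there are symplectic embeddings of $\B$, arbitrarily $C^\infty$-close to $S_c$, that agree with no decoder on any nonempty open set. Moreover, if decoders of depth $L$ are $C^r$-dense among symplectic embeddings of $\B$, with $r\ge2$, then $L\ge\kappa\,r^{2k-n}$, where $\kappa=\kappa(k,n)>0$.
\end{enumerate}
\end{theorem}

The dependence on $k$ in (a) is unavoidable: Theorem~\ref{thm:count}(b) with $n=2k+2$ gives $L(k)\ge(2k+8)/3$.

Several ingredients have earlier sources. Projecting generically and then overwriting coordinates is the method by which Kaliman, Nori and Srinivas compare algebraic embeddings in high codimension~\cite{Ka,Sr}. Here it has to respect the gradient constraint. Counting Taylor coefficients goes back to Hilbert's thirteenth problem, and is used for kick factorizations in accelerator physics~\cite{AD}. For $n\le 4k$ a generic projection to $\R^n$ need not be an embedding. In that range we use Gromov's convex integration~\cite{Gr}, a symplectic form of Nash's twist~\cite{Na,EM}, and an argument in the spirit of the compression theorem~\cite{RS}. The new step is Lemma~\ref{lem:phase}, which realizes these rapidly oscillating deformations by a bounded number of shears.

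\section{Symplecticity-preserving autoencoders of fixed depth}\label{sec:ae}
The autoencoder of~\cite{FTXZZ} has decoder $\mathcal T\circ S_c$ and encoder $S_c^\top\circ\mathcal T^{-1}$, where $\mathcal T$ is a product of shears whose potentials are neural networks.

\begin{corollary}\label{cor}
Let $r\ge1$, and let $\mathcal V$ be a class of smooth functions on $\R^n$ that is dense in $C^{r+1}$ on compact sets. Let $\sigma=\mathcal T\circ S_c$ be a factorization of depth $L$ given by one of the theorems above. Then there are products $\mathcal T_m$ of $L$ shears with potentials in $\mathcal V$ such that $\mathcal T_m\to\mathcal T$ and $\mathcal T_m^{-1}\to\mathcal T^{-1}$ in $C^r$ on compact sets.
\end{corollary}

\begin{proof}
Approximate each potential in $C^{r+1}$ on larger and larger balls. The inverse of a shear has the opposite potential, and composition is continuous for $C^r$ convergence on compact sets.
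\end{proof}

This applies to polynomials and to sigmoid or tanh networks~\cite{HSW}. So for $n\ge 6k$ it is enough to widen six layers. The reduced vector fields converge because the Jacobians do. On any compact set, the Lipschitz constants of $\mathcal T_m^{\pm1}$ remain bounded as the error tends to zero. A bound of this kind is assumed in \cite[Section~3.3]{FTXZZ} to compare the training loss with the reconstruction error.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}
We use the following published results. Write $\T=\R/2\pi\mathbb Z$.

\begin{enumerate}
\item[(F1)] Every matrix in $\Sp(2n,\R)$ is a product of five alternating linear shears, the first and last being upper~\cite{JLX}.
\item[(F2)] A compactly supported Hamiltonian diffeomorphism of $\R^{2n}$ can be approximated in $C^1$ on any compact set by finite products of shears~\cite{Tu,BT}.
\item[(F3)] Let $K$ be a domain, $E\subset K\times\R^N$ a smooth vector subbundle, and $O\subset E$ an open set that contains a continuous section. Suppose that each $E_z\setminus O_z$ is empty or an affine subspace of codimension at least two. Then there is a smooth $\gamma:K\times\T\to\R^N$ with $\gamma(z,\tau)\in O_z$ and $\int_\T\gamma(z,\tau)\,d\tau=0$. This is a case of Gromov's lemma on loops with prescribed mean, since each $O_z$ is connected with convex hull $E_z$. See \cite[\S2.4]{Gr}, \cite[Chapter~2]{Sp} and \cite[Proposition~3.1]{MDN}. Orthogonal projection onto $E$ reduces it to the case of a trivial bundle.
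\item[(F4)] For $m\ge3$ there is an integer $\nu(m,d)$ such that every null-homotopic continuous map from a domain to $\mathrm{SL}(m,\R)$ is a product of $\nu(m,d)$ matrices $I+a(z)e_\alpha e_\beta^\top$, with $\alpha\ne\beta$ and $a$ continuous. This is Vaserstein's theorem~\cite{Va}, together with Whitehead's lemma for the diagonal factor.
\end{enumerate}

We also use the standard dimension theory of semialgebraic sets~\cite{BCR}. By \emph{general position} we mean this consequence of Sard's theorem: if $s$ equations in fewer than $s$ unknowns depend submersively on a parameter, then for almost every parameter they have no solution.

Given $Q:K\to\R^n$, call $z\in K$ \emph{simple} if $DQ(z)$ is injective and $Q^{-1}(Q(z))=\{z\}$. The simple points form an open subset of the domain $K$.

\begin{lemma}[Existence of potentials]\label{lem:pot}
Let $f:K\to\R$ and $\delta:K\to\R^n$ have compact support in the set of simple points, with $df=\delta\cdot dQ$. Then some $V\in C_c^\infty(\R^n)$ satisfies $V\circ Q=f$ and $\nabla V\circ Q=\delta$. If $f,\delta$ depend smoothly on $\tau\in\T$, with supports in a fixed compact set of simple points, then $V$ can be chosen smooth in $\tau$.
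\end{lemma}

\begin{proof}
Extend the data smoothly past $\partial K$. Near the image of a simple point, use a tubular neighborhood to define $V(Q(z)+v)=f(z)+\delta(z)\cdot v$ for $v\perp\im DQ(z)$. Away from the image of the supports, take $V=0$. These local functions all have the required value and gradient along $Q(K)$. Hence so does their combination by a partition of unity, which can be chosen independently of $\tau$.
\end{proof}

In particular, \emph{two exact embeddings $(Q,P)$ and $(Q,P')$ differ by one lower shear if $Q$ is an embedding}. Since $P\cdot dQ\equiv-Q\cdot dP$, the same holds for upper shears with the roles of $Q$ and $P$ exchanged.

\begin{lemma}[Overwriting coordinates]\label{lem:over}
Let $(Q,P):K\to\R^{2n}$, and let $I,J\subset\{1,\dots,n\}$ satisfy $|I|=d$ and $|I\cap J|\le1$. Suppose that $Q_I=(Q_i)_{i\in I}$ is an embedding. Then one lower shear followed by one linear upper shear replaces $Q_J$ by any given map $F:K\to\R^J$ and leaves the other components of $Q$ unchanged.
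\end{lemma}

\begin{proof}
Regard functions on $K$ as functions of $q_I$, and extend them to $\R^d$. Put $b=F-Q_J-P_J$ and
\[
V(q)=h(q_I)+\sum_{i\in J\setminus I}b_i(q_I)\bigl(q_i-Q_i(q_I)\bigr).
\]
If $I\cap J=\emptyset$, take $h=0$. If $I\cap J=\{j\}$, find $h$ by integrating $\partial_jh=b_j+\sum_{i\in J\setminus I}b_i\partial_jQ_i$. Then $\nabla_JV\circ Q=b$, so the lower shear turns $P_J$ into $F-Q_J$. Now apply the upper shear with potential $|p_J|^2/2$.
\end{proof}

Finally, for $n\ge d$ the upper shear with potential $\sum_{i\le k}p_ip_{k+i}$ takes $S_c$ to
\begin{equation}\label{eq:graph}
\sigma_*=(Q_*,P_*),\qquad Q_*=(x,y,0),\quad P_*=(y,0,0).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:six}}
\begin{proof}[Proof of (a)]
Let $\sigma=(Q,P)$ and $n\ge3d$. For symmetric matrices $S,S'$ put $\tilde P=P-SQ$ and $\tilde Q=Q-S'\tilde P$. For $v\neq0$, the map $S\mapsto Sv$ is onto $\R^n$. Secants of $\sigma$ depend on $2d$ parameters, and tangent lines on $2d-1$. Those with zero $q$-component have nonzero $\tilde P$-component for every $S$. By general position, we may therefore choose $S$ so that $\tilde P$ is an embedding. We then choose $S'$ so that $\tilde Q$ is an embedding and its last $n-d\ge2d$ components form an immersion.

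The immersion property gives a smooth $u:K\to\R^{n-d}$ such that $P^\circ=(x+y,\,y,\,u)$ satisfies $P^\circ\cdot d\tilde Q=y\cdot dx$. Also $P^\circ\cdot dQ_*\equiv y\cdot dx$, and $P^\circ$ is an embedding. So all terms of the chain
\[
S_c\to(Q_*,P_*)\to(Q_*,P^\circ)\to(\tilde Q,P^\circ)\to(\tilde Q,\tilde P)\to(Q,\tilde P)\to(Q,P)
\]
are exact. The first arrow and the last two are linear shears. The other three are shears by Lemma~\ref{lem:pot}.
\end{proof}

\begin{proof}[Proof of (b)]
Let $R:\R^2\to\R^n$ be a polynomial map with $R(0)=0$. For small $\varepsilon>0$ put
\[
\Gamma(x)=(x,0)+\varepsilon R(x_1,x_2),\qquad
\sigma(x,y)=\bigl(\Gamma(x),\ D\Gamma(D\Gamma^\top D\Gamma)^{-1}y\bigr).
\]
This is an exact embedding of $\B$, and it tends to $S_c$ as $\varepsilon\to0$. Suppose that it is a decoder with potentials $V_1,\dots,V_5$. Restrict to the $(x_1,x_2)$-plane. There the initial and final momenta vanish, so the first and fifth shears act as translations. If $A(x_1,x_2)$ denotes the momentum after the second shear, then
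\begin{equation}\label{eq:five}
A=\nabla V_2\bigl((x,0)+\mathrm{const}\bigr),\qquad \varepsilon R=\nabla V_3\circ A+\mathrm{const}.
\end{equation}
Thus $(A_1,A_2)$ is a gradient, and $\sum_l dA_l\wedge dR_l=0$.

Let $N$ be a large prime, $M=\lfloor N/(n+1)\rfloor$ and $r=nN$. Take
\[
R_l=x_1^{lM}x_2^{N-lM}+h_l\qquad(1\le l\le n),
\]
where $h_l$ has only terms of degrees $N+1,\dots,r$. We claim that $A-A(0)=O(|x|^M)$. Otherwise its lowest homogeneous part has degree $m$ with $1\le m<M$. A monomial $x_1^ix_2^{m-i}$ in $A_l$ contributes
\[
(iN-mlM)\,x_1^{i+lM-1}x_2^{m-i+N-lM-1}\,dx_1\wedge dx_2
\]
to the lowest part of $\sum_l dA_l\wedge dR_l$. The coefficient is nonzero, because $N$ divides neither $m$ nor $lM$. Different pairs $(i,l)$ give different exponents, because $0\le i<M$. So nothing cancels, which proves the claim.

By the claim and \eqref{eq:five}, $R$ is a polynomial function of two pieces of data: the $r$-jet of $A$ at $0$, and the Taylor polynomial of $\varepsilon^{-1}\nabla V_3$ at $A(0)$ of degree $\lfloor r/M\rfloor$. This degree stays bounded as $N\to\infty$. Since $(A_1,A_2)$ is a gradient, $R$ lies in a semialgebraic set, independent of $\varepsilon$, of dimension at most $(n-1)r^2/2+O(N)$. But $(h_l)$ ranges over a space of dimension $n(r^2-N^2)/2+O(N)$. The latter exceeds the former by $(n^2-n)N^2/2+O(N)$. For large $N$ we can therefore choose $(h_l)$ so that \eqref{eq:five} is impossible.
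\end{proof}

\subsection{Proof of Theorem~\ref{thm:count} and of Theorem~\ref{thm:main}(b), (c)}
\begin{proof}[Proof of Theorem~\ref{thm:count}(a)]
Choose an $n\times d$ matrix $C$ with no vanishing $d\times d$ minor, such as a Vandermonde matrix. Then
\[
\sigma_0(z)=\bigl(Cz,\ C(C^\top C)^{-1}(y,0)\bigr)
\]
is a linear symplectic embedding. The group $\Sp(2n,\R)$ acts transitively on such embeddings. By (F1), five initial shears produce $\sigma_0$. At the cost of five final shears, we may assume that the target $(Q,P)$ is $C^1$-close to $\sigma_0$.

Partition $\{1,\dots,n\}$ into $\mu$ blocks of size at most $n-d+1$. For each block $J$ there is a set $I$ with $|I|=d$ and $|I\cap J|\le1$. Use Lemma~\ref{lem:over} to replace $(Cz)_J$ by $Q_J$, one block at a time. The lemma applies because the $q$-component stays $C^1$-close to $Cz$, so any $d$ of its entries form an embedding. One more lower shear produces $P$. This uses $5+2\mu+1+5$ alternating shears, of which at most $\mu+1$ are nonlinear.
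\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The embeddings $\sigma_t(z)=t\sigma(0)+(\sigma(tz)-\sigma(0))/t$ form a smooth symplectic isotopy from $D\sigma(0)$ to $\sigma$. The forms $\omega(\partial_t\sigma_t,D\sigma_t\,\cdot)$ are closed on $\B$, hence exact. Extend their primitives as in Lemma~\ref{lem:pot}. This gives a compactly supported Hamiltonian diffeomorphism $\Psi$ with $\sigma=\Psi\circ D\sigma(0)$. By (F2), some product of shears $\Phi$ approximates $\Psi^{-1}$ so well that Theorem~\ref{thm:count}(a) applies to $\Phi\circ\sigma$. Then $\sigma=\Phi^{-1}\circ(\Phi\circ\sigma)$ is a decoder.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(b) and Theorem~\ref{thm:main}(c)]
Put $N_r=\binom{r+d}{d}$.

\emph{Jets of decoders.} The \emph{input} of a shear in a decoder is the function of $z$ at which its potential is evaluated. Every nonempty open set contains a smaller one on which all inputs have constant rank. The \emph{type} of the decoder there consists of its depth, these ranks, and the list of its nonlinear shears. There are countably many types. For a given type, let $m$ count the nonlinear shears whose input has rank $d$. The first input has rank $k$, so the depth is at least $m+1$. If $n<d$, then $m=0$.

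We claim that the $r$-jets of all decoders of a given type lie in a semialgebraic set of dimension at most
\begin{equation}\label{eq:dim}
m(n-d+1)N_r+O(r^{d-1}),
\end{equation}
where the implied constant depends on the type. Fix the jet before a shear with input $G$, and consider the jet of the increment $\delta=\nabla V\circ G$.
\begin{itemize}
\item If the shear is affine, $\delta$ depends on boundedly many parameters.
\item If $G$ has constant rank $\rho<d$, then locally $\delta$ is a function of $\rho$ components of $G$. This gives $O(r^{d-1})$ parameters.
\item If $G$ has rank $d$, the linear map $\delta\mapsto\delta\cdot dG$ on $(r-1)$-jets is onto, with kernel of dimension $(n-d)N_{r-1}$. The form $\delta\cdot dG$ is closed, and $(r-1)$-jets of closed forms have dimension $N_r-1$. The terms of degree $r$ add $O(r^{d-1})$ parameters, for a total of $(n-d+1)N_r+O(r^{d-1})$.
\end{itemize}
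Each of these constraints is semialgebraic in the pair of jets. Induction on the layers gives \eqref{eq:dim}.

\emph{Jets of embeddings.} Let $F=(f,U,W)$ be a map from $2\B$ to $\R\times\R^{n-k}\times\R^{n-k}=\R^{2n-d+1}$, with variable $\zeta=(x,Y)$. Define $X(\zeta)$ and $y(\zeta)$ by
\begin{equation}\label{eq:gen}
y\cdot dx+X\cdot dY=d(x\cdot Y+f)+W\cdot dU.
\end{equation}
If $F$ is $C^2$-small, then $z(\zeta)=(x,y(\zeta))$ is a diffeomorphism onto a neighborhood of $\B$, and
\[
\sigma_F(z(\zeta))=\bigl((X,U),(Y,W)\bigr)
\]
defines an embedding of $\B$. It is exact by \eqref{eq:gen}, and it tends to $S_c$ as $F\to0$ in $C^\infty$. Inverting $z\mapsto(x,Y)$ and using \eqref{eq:gen} expresses the $r$-jet of $F$ at $\zeta$ as a rational function of $z(\zeta)$, $f(\zeta)$ and the $r$-jet of $\sigma_F$ at $z(\zeta)$.

Consider a type with $m(n-d+1)<2n-d+1$, and take $r$ large. If $\sigma_F$ agrees near $z(\zeta)$ with a decoder of this type, then by \eqref{eq:dim} the $r$-jet of $F$ at $\zeta$ lies in a fixed closed semialgebraic set of positive codimension. For fixed $\zeta$, this is a closed nowhere dense condition on $F\in C^\infty(2\B,\R^{2n-d+1})$. By Baire's theorem, there are arbitrarily small $F$ that avoid it for all such types and all rational $\zeta$.

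Every nonempty open subset of $\B$ contains a point $z(\zeta)$ with $\zeta$ rational. Hence any decoder that agrees with such a $\sigma_F$ on an open set has
\[
m(n-d+1)\ge2n-d+1=n+(n-d+1).
\]
This is impossible for $n<d$, and it means $m\ge\mu+1$ for $n\ge d$.

\emph{Approximation for $n<d$.} The $r$-jet at $0$ of a decoder is a polynomial function of the $(r+1)$-jets of its potentials at their inputs. So the jets of decoders of depth $L$, and their limits, lie in a semialgebraic set of dimension at most $L\binom{r+1+n}{n}$. Apply the rational map above to the embeddings $\sigma_F$ with $F(0)=0$ and $DF(0)=0$. Density in $C^r$ then forces
\[
L\binom{r+1+n}{n}\ge(2n-d+1)(N_r-d-1),
\]
which gives $L\ge\kappa r^{d-n}$.
\end{proof}

\subsection{Realizing oscillations by shears}
From now on $n\ge d+2$. We first write an arbitrary $1$-jet along an embedding as a sum of boundedly many potentials.

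\begin{lemma}[Superposition]\label{lem:sup}
Let $w:K\to\R^{2m}$ be an embedding of a domain, with $m>d$. There are $B_1,\dots,B_{2m}\in\Sp(2m,\R)$ such that the projections $\pi_j=q\circ B_j$ have the following property. Whenever $H:K\to\R$ and $\alpha:K\to(\R^{2m})^*$ satisfy $dH=\alpha\, Dw$, some function $\sum_jV_j\circ\pi_j$ has value $H(z)$ and differential $\alpha(z)$ at $w(z)$, for every $z$. The same holds with a smooth parameter $\tau\in\T$.
\end{lemma}

\begin{proof}
Let $T_z=\im Dw(z)$. The pairs $(z,S)$, where $S\supset T_z$ is a subspace of dimension $d+1$, form a manifold of dimension $2m-1$. Call $j$ \emph{bad} for $(z,S)$ if $\ker\pi_j$ contains a line of $S$, or the line spanned by $w(z')-w(z)$ for some $z'\ne z$. In either case the line depends on $d$ parameters. Since the symplectic group is transitive on nonzero vectors, killing a given line imposes $m$ independent conditions on $B_j$. As $2m-1+2md<2m\cdot m$, general position gives matrices $B_j$ such that every $(z,S)$ has an index that is not bad.

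It follows that the sets $O_j$ of simple points of $\pi_jw$ cover $K$. Over $O_j$, let $C_j$ be the bundle of covectors of the form $\beta\pi_j$ that annihilate $T_z$. At each $z$, the fibers $C_{j,z}$ with $z\in O_j$ span the annihilator of $T_z$. Otherwise they would all annihilate some $v\notin T_z$, and every $j$ would be bad for $(z,T_z+\R v)$.

Take a partition of unity $\chi_j$ subordinate to the $O_j$. Choose $\beta_j$ with compact support in $O_j$ such that $\beta_j\pi_jDw=d(\chi_jH)$. The remainder $\alpha-\sum\beta_j\pi_j$ annihilates $T_z$. By another partition of unity, it is a sum of compactly supported sections of the $C_j$. Absorb these into the $\beta_j$, and apply Lemma~\ref{lem:pot} to $\pi_jw$, $\chi_jH$ and $\beta_j$. All the choices can be made linear in $(H,\alpha)$, with fixed cutoffs, which gives the statement with a parameter.
\end{proof}

A \emph{move} is a product of at most $22n$ shears. An embedding into $\R^{2n}$ is \emph{well placed} if it remains an embedding when any one pair $(q_i,p_i)$ is deleted. Since $2n-2>2d$, general position shows that $B\sigma$ is well placed for almost every $B\in\Sp(2n,\R)$.

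\begin{lemma}[Fast phase]\label{lem:phase}
Let $\sigma=(Q,P):K\to\R^{2n}$ be well placed. Let $\sigma_s:K\times\T\to\R^{2n}$ and $g_s:K\times\T\to\R$ be smooth in $(s,z,\tau)$ for $s$ near $0$, with $\sigma_0=\sigma$, $g_0=0$ and $q_n\circ\sigma_s=Q_n$. Suppose that the Taylor coefficients in $s$, up to order five, of
\begin{equation}\label{eq:form}
\sigma_s^*\lambda+g_s\,d\tau-\sigma^*\lambda
\end{equation}
are exact on $K\times\T$. Then for small $s>0$ there are products $\Phi_s$ of $22(n-1)$ shears such that
\[
\Phi_s(\sigma(z))=\sigma_s(z,\tau)+s^{-2}g_s(z,\tau)\,\partial_{p_n}+O_{C^1(K)}(s^2),\qquad \tau=Q_n(z)/s^2 .
\]
\end{lemma}

\begin{proof}
Adjoin a conjugate pair $(\tau,g)$, and put $\Lambda=\lambda+g\,d\tau$ and $\iota_s=(\sigma_s,\tau,g_s)$. Let $w$ consist of the first $n-1$ pairs of $\sigma$. Take $B_j$ and $\pi_j$ from Lemma~\ref{lem:sup} with $m=n-1$, and let $B_j$ act trivially on $(q_n,p_n,\tau,g)$. A potential $V(q,\tau)$ defines the shear
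\[
\hat S_V(q,p,\tau,g)=(q,\ p+\nabla_qV,\ \tau,\ g+\partial_\tau V).
\]
Let $\hat\Phi_s$ be the product of the $2n-2$ maps $B_j^{-1}\hat S_{V_j}B_j$, where $V_j=\sum_{l=1}^5s^lV_{j,l}$. It preserves $q_n$ and $\tau$, and it preserves $\Lambda$ up to an exact form. We choose the $V_{j,l}$ by induction on $l$ so that $\hat\Phi_s\iota_0=\iota_s+O(s^6)$.

Suppose that the terms of order less than $l$ give $\iota_s-\hat\Phi_s\iota_0=s^l\zeta+O(s^{l+1})$. Then $\zeta_{q_n}=\zeta_\tau=0$. Compare the coefficients of $s^l$ in the two pullbacks of $\Lambda$. By the hypothesis on \eqref{eq:form},
\[
\zeta_p\cdot dQ-\zeta_q\cdot dP+\zeta_g\,d\tau=dH
\]
for some function $H$ on $K\times\T$. Since $w$ is an immersion, Lemma~\ref{lem:sup} gives a $\tau$-dependent sum $\mathcal W=\sum W_j\circ\pi_j$ whose value along $w$ is $\zeta_{p_n}$. For each $\tau$, the value and covector
\[
H-Q_n\zeta_{p_n},\qquad \sum_{i<n}(\zeta_{p_i}dq_i-\zeta_{q_i}dp_i)-Q_n\,d\mathcal W
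\]
satisfy the hypothesis of that lemma. So they are realized by a second sum $\mathcal W'=\sum W_j'\circ\pi_j$. Along $\iota_0$, the function $\mathcal H=\mathcal W'+q_n\mathcal W$ satisfies
\[
\mathcal H=H,\qquad \nabla_q\mathcal H=\zeta_p,\qquad \nabla_p\mathcal H=-\zeta_q,\qquad \partial_\tau\mathcal H=\partial_\tau H=\zeta_g .
\]
Set $V_{j,l}=W_j'+q_nW_j$. All factors are the identity at $s=0$, so the new terms change $\hat\Phi_s\iota_0$ by $s^l\zeta+O(s^{l+1})$. This completes the induction.

Now define $\Phi_s$ on $\R^{2n}$ by the same product, with the potentials $V_j(q,q_n/s^2)$. By (F1), each factor costs eleven shears. No potential depends on $p_n$ or $g$. Hence the first $n-1$ pairs evolve as they do under $\hat\Phi_s$ with $\tau=Q_n/s^2$, while $p_n$ receives its former increments plus $s^{-2}$ times those of $g$. The error $O(s^6)$ in $C^1(K\times\T)$ loses one factor $s^2$ here, and another when $\tau=Q_n/s^2$ is differentiated.
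\end{proof}

Conjugating by a symplectic signed permutation costs ten more shears, so any coordinate can play the role of $q_n$ within a single move. We apply the lemma to two deformations. The first changes the derivative and keeps the map almost fixed. The second adds an arbitrary function to one coordinate.

\begin{lemma}[Corrugation]\label{lem:corr}
Let $\sigma$ be well placed, and let $\theta$ be one of the $2n$ coordinate functions. Let $\gamma:K\times\T\to\R^{2n}$ have zero mean in $\tau$, with $\theta(\gamma)=0$ and $\omega(\gamma,D\sigma\,\cdot)=0$. Then there are moves $\Phi_s$ such that, uniformly on $K$,
\[
\Phi_s\sigma=\sigma+O(s^2),\qquad D(\Phi_s\sigma)=(I+\gamma\,\theta)D\sigma+O(s^2),
\]
where $\gamma$ is evaluated at $\tau=\theta(\sigma(z))/s^2$.
\end{lemma}

\begin{proof}
We may assume $\theta=q_n$. Put $\xi=\int_0^\tau\gamma$, which is periodic. Write $\xi_p\cdot\partial_\tau\xi_q=\partial_\tau h-\bar g(z)$ with $h$ periodic. The first $n-1$ pairs of $\sigma$ form an immersion, so there is a smooth $\eta(z,\tau)$ with zero last pair and $\omega(\eta,D\sigma\,\cdot)=d_zh-\xi_p\cdot d_z\xi_q$. Take $\sigma_s=\sigma+s^2\xi+s^4\eta$ and $g_s=s^4\bar g$. Up to exact forms and terms of order $s^6$, the form \eqref{eq:form} equals
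\[
s^2\omega(\xi,D\sigma\,\cdot)+s^4\bigl(\omega(\eta,D\sigma\,\cdot)+\xi_p\cdot d\xi_q+\bar g\,d\tau\bigr)=s^4dh .
\]
Apply Lemma~\ref{lem:phase} and differentiate.
\end{proof}

\begin{lemma}[Twist]\label{lem:twist}
Let $\sigma=(Q,P)$ be well placed, and let $Q'$ be $Q$ with its $i$th entry deleted. Suppose that $v:K\to\R^{n-1}$ is such that the matrix $(DQ',v)$ has rank $d+1$ everywhere. Then for every $f:K\to\R$ there are moves that replace $Q'$ and $Q_i$ by
\[
Q'+s\cos(P_i/s^2)\,v+O_{C^1}(s^2)\qquad\text{and}\qquad Q_i+f+O_{C^1}(s^2).
\]
\end{lemma}

\begin{proof}
Relabel the pairs so that $(-p_i,q_i)$ becomes $(q_n,p_n)$, and write $(Q',P')$ for the other pairs. Let $\sigma_s$ keep the last pair of $\sigma$, and put
\[
Q'_s=Q'+s\cos\tau\,v,\qquad P'_s=P'+sb,\qquad g_s=s^2f.
\]
For small $s$, the rank assumption gives a smooth $b(s,z,\tau)$ with
\[
b\cdot v=2f\sin\tau,\qquad b\cdot d_zQ_s'=\cos\tau\;v\cdot dP'+\tfrac s2\sin2\tau\,df .
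\]
Up to an exact form, \eqref{eq:form} then equals
\[
s\,(b\cdot d_zQ'_s-\cos\tau\;v\cdot dP')+s^2f(1-2\sin^2\tau)\,d\tau=d\bigl(\tfrac12s^2f\sin2\tau\bigr).
\]
Apply Lemma~\ref{lem:phase}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}
Since $\Omega$ is contractible, $\sigma$ is exact. For the same reason there are domains
\[
\Omega\supset K_0\supset K_1\supset\dots\supset K_{2d}\supset\mathcal D
\]
such that each inclusion $K_{j+1}\subset K_j$ is null-homotopic. By Theorem~\ref{thm:six} we may assume $n<6k$, so it is enough to bound the depth in terms of $k$ and $n$.

We transform $\sigma$ into \eqref{eq:graph} by a bounded number of moves, and always write $\sigma=(Q,P)$ for the current embedding. The conditions maintained in Steps~1 and~2 are open in $C^1$. So before each corrugation or twist we may make $\sigma$ well placed by a linear symplectic map close to the identity.

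\medskip\noindent\textbf{Step 1: making $Q$ an immersion on $K_0$.}
Let $\theta_1,\dots,\theta_{2n}$ be the coordinates $q_1,\dots,q_n,p_1,\dots,p_n$, and define vectors $X_i$ by $\omega(X_i,\cdot)=\theta_i$. Choose $A_0:K_0\to\R^{n\times2n}$ with $A_0D\sigma$ injective everywhere, for instance a left inverse of $D\sigma$ padded with zero rows. Let $A_i$ be $A_0$ with its first $i$ columns replaced by those of $(I_n,0)$. After adding a small generic constant matrix to $A_0$, we have for all $z$ and all $i\ge1$
\begin{equation}\label{eq:A}
A_i(\ker\theta_i)=\R^n,\qquad A_iX_i\ne0 .
\end{equation}
Indeed, for $i>n$ both statements are automatic. For $i\le n$ they ask that an $(n-i+1)\times(2n-i)$ block of $A_0$ have full rank, and that column $n+i$ be nonzero. Each fails in codimension $n>d$.

Assume that $A_{i-1}D\sigma$ is injective. We make $A_iD\sigma$ injective by one linear map and one corrugation. After $2n$ rounds, $DQ=A_{2n}D\sigma$ is injective.

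Write $A=A_i$, $\theta=\theta_i$, $X=X_i$ and $A_{i-1}=A+u\theta$. Let $T_z=\im D\sigma(z)$. Let $Y(z)$ be the component of $X$ in $T_z$ for the splitting $\R^{2n}=T_z\oplus T_z^\omega$, where the superscript denotes the symplectic orthogonal complement. Then $\theta(Y)=0$, and $Y(z)=0$ exactly when $\theta$ vanishes on $T_z$. Put
\[
U_z=\{v\in\ker\theta:\ \omega(v,\cdot)\text{ is a linear combination of $\theta$ and the rows of }A(z)\}.
\]
By \eqref{eq:A}, $\dim U_z=n$, so $U_z$ has codimension $n-1>d$ in $\ker\theta$.

Replace $\sigma$ by $B\sigma$ with $B\in\Sp(2n,\R)$, and regard $Y(z)$ as a function of $B$. It is equivariant under the stabilizer of $X$, which acts transitively on $\ker\theta\setminus\R X$ by Witt's theorem. Hence it is a submersion to $\ker\theta$ wherever $Y(z)\notin\R X$. By general position, there is a $B$ close to the identity for which $\sigma$ is well placed and $Y(z)\notin U_z\setminus\R X$ for all $z$. A well placed embedding has $X\notin T_z$. Therefore $Y(z)\notin U_z$ whenever $Y(z)\ne0$.

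Since $X\notin T_z$, the spaces $E_z=T_z^\omega\cap\ker\theta$ form a vector bundle. Put $T_z'=T_z\cap\ker\theta$, so that $E_z\oplus T_z'=\{X,Y(z)\}^\omega$. We claim that
\begin{equation}\label{eq:onto}
A(E_z\oplus T_z')=\R^n\qquad\text{whenever }Y(z)\ne0 .
\end{equation}
Otherwise a nontrivial combination of the rows of $A$ equals $a\theta+a'\omega(Y,\cdot)$. Then $a'\ne0$ by \eqref{eq:A}, so $Y(z)\in U_z$, which we have excluded.

Consider the open set
\[
O=\{(z,\gamma)\in E:\ A(I+\gamma\theta)\text{ is injective on }T_z\}.
\]
If $Y(z)=0$, then $O_z=E_z$. Otherwise choose $t\in T_z$ with $\theta(t)=1$. On $T_z'$ we have $A=A_{i-1}$, which is injective there. So $\gamma\notin O_z$ exactly when $A(t+\gamma)\in AT_z'$. By \eqref{eq:onto}, this defines an affine subspace of codimension $n-d+1\ge2$.

To find a section of $O$, take a cutoff $\chi:K_0\to[0,1]$ that vanishes near $\{Y=0\}$ and equals $1$ where $|\theta D\sigma|\ge\varepsilon$. For small $\varepsilon$, the map $A+\chi u\theta$ is injective on every $T_z$. By \eqref{eq:onto}, $\chi u=A(b+h)$ with continuous $b\in E_z$ and $h\in T_z'$ that vanish where $\chi$ does. Then
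\[
A(I+b\theta)=(A+\chi u\theta)(I-h\theta),
\]
and $I-h\theta$ is an automorphism of $T_z$. So $b$ is a section of $O$.

Now (F3) gives loops $\gamma$ in $O$ with zero mean. By Lemma~\ref{lem:corr} and compactness of $K_0\times\T$, the matrix $A\,D(\Phi_s\sigma)$ is injective everywhere for small $s$.

\medskip\noindent\textbf{Step 2: writing the latent coordinates into $Q$.}
Fix $0<\eta<1/d$ so small that a map $K_{2d}\to\R^d$ is an embedding whenever its components are within $\eta$ of $z_1,\dots,z_d$ in $C^1$. For $j=0,\dots,d$ we arrange that
\begin{equation}\label{eq:ind}
Q\text{ is an immersion on }K_{2j},\qquad \|Q_i-z_i\|_{C^1(K_{2j})}<\eta\quad(i\le j).
\end{equation}
Step~1 is the case $j=0$. Assume \eqref{eq:ind} for some $j<d$. Put
\[
F=\operatorname{span}(e_{j+1},\dots,e_n),\qquad Z_z=F\cap\im DQ(z).
\]
Then $\dim F\ge3$. Since $dQ_1,\dots,dQ_j$ are independent, $Z_z$ has codimension $n-d\ge2$ in $F$.

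We first make $e_{j+1}$ nowhere tangent to $Q$. The sets $\{G\in\mathrm{SO}(F):Ge_{j+1}\perp Z_z\}$ form a fiber bundle over $K_{2j}$. Take a homotopy from a constant map to the inclusion of $K_{2j+1}$, and lift it starting from a constant lift. This gives a section $G$ over $K_{2j+1}$ that is null-homotopic as a map to $\mathrm{SO}(F)$. Apply (F4) to $G^{-1}$. We obtain continuous fields $v_0,\dots,v_\nu:K_{2j+1}\to F$, with $\nu=\nu(n-j,d)$, such that
\[
v_0=Ge_{j+1},\qquad v_\nu=e_{j+1},\qquad v_l=(I+a\,e_\alpha e_\beta^\top)v_{l-1}.
\]
Here the function $a$ and the distinct indices $\alpha,\beta>j$ depend on $l$.

The field $v_0$ is nowhere tangent to $Q$. Suppose that the same holds for $v_{l-1}$ and the current $Q$, and define $Z_z$ from the current $Q$. Put
\[
O_z=\{c\in F\cap e_\beta^\perp:\ (I-c\,e_\beta^\top)v_l(z)\notin Z_z\}.
\]
These sets form an open set that contains the section $ae_\alpha$. If $v_l\cdot e_\beta=0$, the complement of $O_z$ is empty. Otherwise $c\mapsto(I-ce_\beta^\top)v_l$ parametrizes an affine hyperplane of $F$ that misses the origin. So the complement is empty or an affine subspace of codimension $n-d$. By (F3) there are loops $c(z,\tau)\in O_z$ with zero mean.

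Apply Lemma~\ref{lem:corr} with $\theta=q_\beta$ and
\[
\gamma=\bigl(c,\ DQ(DQ^\top DQ)^{-1}DP^\top c\bigr),
\]
which has zero mean and satisfies $\omega(\gamma,D\sigma\,\cdot)=0$. The new derivative of $Q$ is $(I+ce_\beta^\top)DQ+O(s^2)$, and $I+ce_\beta^\top$ has inverse $I-ce_\beta^\top$. Hence for small $s$ the new $Q$ is an immersion to which $v_l$ is nowhere tangent. Since $c\in F$, the functions $Q_1,\dots,Q_j$ change by only $O(s^2)$ in $C^1$. After $\nu$ such rounds, $e_{j+1}$ is nowhere tangent to $Q$ on $K_{2j+1}$, and the inequalities in \eqref{eq:ind} still hold there.

The orthogonal complement of $Z_z+\R e_{j+1}$ in $F$ is now a bundle of rank $n-d-1\ge1$. It is trivial over $K_{2j+2}$, so it has a smooth nowhere vanishing section $v$ there. The first $j+1$ entries of $v$ vanish, and $(DQ,e_{j+1},v)$ has rank $d+2$. Delete entry $j+1$, and apply Lemma~\ref{lem:twist} with $i=j+1$ and $f=z_{j+1}-Q_{j+1}$.

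Then $Q_{j+1}$ becomes $z_{j+1}+O_{C^1}(s^2)$, and $Q_1,\dots,Q_j$ change by $O_{C^1}(s^2)$. Modulo $v$, the new derivative of $Q'$ is $DQ'+O(s)$, so $Q$ remains an immersion. For small $s$ this proves \eqref{eq:ind} for $j+1$.

\medskip\noindent\textbf{Step 3: removing the error.}
On $K_{2d}$, apply Lemma~\ref{lem:over} for $j=1,\dots,d$ in turn, with $I=\{1,\dots,d\}$ and $J=\{j,d+1,\dots,n\}$. Each time, replace $Q_j$ by $z_j$ and the last $n-d$ entries by zero. By the choice of $\eta$, the map $Q_I$ is an embedding at every stage. We arrive at $Q=Q_*$. The embedding is still exact, so one more lower shear gives $\sigma_*$.

We have used at most $2n+\sum_{j<d}(\nu(n-j,d)+1)$ corrugations and twists, each preceded by one linear map, and then $2d+1$ further shears. Inverting this product expresses the original $\sigma$ on $K_{2d}\supset\mathcal D$ as a decoder whose depth is bounded in terms of $k$ and $n$. \qed

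\section{Conclusion}\label{sec:conc}
For embeddings of a ball, the approximation theorem for symplectic decoders can be upgraded to an exact factorization precisely when the ambient dimension is at least twice the latent dimension. With two further degrees of freedom the depth no longer depends on the embedding, and for $n\ge 6k$ and $k\ge2$ its optimal value is six.

Three questions about exact factorization remain. First, is the depth uniformly bounded when $n=2k$ or $n=2k+1$? Second, does the order $n/(n-2k+1)$ of Theorem~\ref{thm:count} hold for all embeddings? Our $L(k)$ involves Vaserstein's constant and is not claimed to be sharp. Third, what is the optimal depth for $k=1$ and $n\ge6$? Our results place it between four and six. The lower bounds proved here concern equality and approximation with derivatives, and they make no claim about approximation in $C^0$ alone.

\end{document}
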